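# ON THE UNIFORMLY COMPLETE CONSISTENCY OF FREQUENCY POLYGONS OVER DATA-SELECTED REGIONS UNDER ρ⁻-MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency polygons are studied when the sampling region is chosen from a prescribed family after the data have been seen. The observations have a common Lipschitz density, each region contains at least a fixed proportion of the sites, and the only dependence assumption is that $\rho^-(\tau)<1$ for one $\tau$. For suitable bin widths, uniformly complete consistency is shown to hold simultaneously over the family whenever its Vapnik–Chervonenkis dimension is of smaller order than the sample size, and a rate is given. This condition is necessary already for independent data. The proof rests on a maximal inequality in terms of Gaussian width. The same inequality shows that every strictly stationary field with $\rho^-(\tau)<1$ for some $\tau$ has completely positive entropy.

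**2020 Mathematics Subject Classification:** Primary 62G20; Secondary 60G60, 60E15, 37A35.

**Key words and phrases:** $\rho^-$-mixing random field, frequency polygon, complete consistency, Gaussian width, completely positive entropy.

## 1. INTRODUCTION

Let $\{X_{\mathbf i},\,\mathbf i\in\mathbb N^d\}$ be a real valued random field, and write $X_B=(X_{\mathbf i},\,\mathbf i\in B)$. Distances between sites are Euclidean, and "increasing" means nondecreasing in every coordinate.

**DEFINITION 1.1.** For $\tau\ge1$ put
$$\rho^-(\tau)=0\vee\sup\frac{\operatorname{Cov}\{\phi(X_B),\psi(X_D)\}}{\sqrt{\operatorname{Var}\phi(X_B)\operatorname{Var}\psi(X_D)}},$$
where $B,D$ range over finite sets with $\operatorname{dist}(B,D)\ge\tau$, and $\phi,\psi$ over increasing Borel functions with finite positive variances. The field is *$\rho^-$-mixing* if $\rho^-(\tau)\to0$ as $\tau\to\infty$.

Dropping monotonicity gives the larger coefficient $\rho^*(\tau)$, while $\rho^-(1)=0$ means negative association (NA). Zhang and Wang [23] introduced $\rho^-$-mixing fields and proved a Rosenthal-type inequality for them. Zhang [22] obtained central limit theorems. Wang and Lu [20] proved maximal inequalities for sequences whose coefficient falls below a threshold depending on the order of the moment.

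We now describe the estimator. The field is observed on $\mathscr R_{\mathbf n}=\prod_{l=1}^d\{1,\dots,n_l\}$, which has $\hat{\mathbf n}=n_1\cdots n_d$ sites. For a nonempty region $S\subset\mathscr R_{\mathbf n}$ and a bin width $h=h_{\mathbf n}$, let
$$F_S(t)=\frac1{|S|}\sum_{\mathbf i\in S}I(X_{\mathbf i}<t),\qquad f_{S,k}=\frac{F_S(kh)-F_S((k-1)h)}{h}.$$
The *frequency polygon of $S$* is
$$f_S(x)=\Big(\frac12+k-\frac xh\Big)f_{S,k}+\Big(\frac12-k+\frac xh\Big)f_{S,k+1},\qquad \big(k-\tfrac12\big)h\le x<\big(k+\tfrac12\big)h.$$

The theory of this estimator begins with Scott [18]. Carbon [7] treated mixing random fields, and Wang et al. [21] treated $\rho^-$-mixing sequences. Deng, Ding, Wang and Ge [9] proved uniformly complete consistency for $\rho^-$-mixing fields when $S$ is the whole rectangle, and illustrated it with heavy metal measurements from a floodplain. In such a survey the study area may well be outlined with the measurements in hand. This suggests a question: *how freely can the region be chosen, after looking at a $\rho^-$-mixing field, without destroying the consistency of the frequency polygon?*

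For independent fields, uniform laws of large numbers over families of regions were obtained by Bass and Pyke [3] and characterized by Giné and Zinn [11]. Roughly speaking, $e^{o(\hat{\mathbf n})}$ regions are allowed, because each one fails with probability at most $e^{-c\hat{\mathbf n}}$. This argument extends to fields that satisfy a Hoeffding-type inequality, such as NA fields and the fields considered by Dedecker [8].

It does not extend to $\rho^-$-mixing. The moment bounds used in [9] accommodate polynomially many regions. Moreover, no improvement of the bound for a single region can reach $e^{o(\hat{\mathbf n})}$, since one polygon can fail with probability as large as $\exp(-C\sqrt{\hat{\mathbf n}}\log\hat{\mathbf n})$. Blocking arguments based on strong mixing are also unavailable, since binned $\rho^-$-mixing data can have a nontrivial tail $\sigma$-algebra. Both facts are shown in Section 3.

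We prove that, for Lipschitz densities and regions containing a fixed proportion of the sites, the independent threshold nevertheless remains sufficient. Only $\rho^-(\tau)<1$ for a single $\tau$ is needed.

Section 2 states the results, Section 3 contains the examples, and Section 4 gives the proofs.

Throughout, $C$ and $c$ are positive constants that may change from line to line, and limits in $\mathbf n$ are taken as $\hat{\mathbf n}\to\infty$. We write $\zeta_{\mathbf n}=O(a_{\mathbf n})$ *completely* if $\sum_{\mathbf n\in\mathbb N^d}P(|\zeta_{\mathbf n}|>Ma_{\mathbf n})<\infty$ for some $M>0$, and $\zeta_{\mathbf n}=o(a_{\mathbf n})$ *completely* if this holds for every $M>0$. The *Gaussian width* of a nonempty compact set $K\subset\mathbb R^N$ is $w(K)=E\max_{a\in K}\langle a,G\rangle$, where $G$ is a standard normal vector. Finally,
$$\ell(z)=\exp\big(2\sqrt{\log z}\big),\qquad z\ge1,$$
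which grows more slowly than every positive power of $z$.

## 2. MAIN RESULTS

For each $\mathbf n$, let $\mathscr S_{\mathbf n}$ be a nonrandom, nonempty family of nonempty subsets of $\mathscr R_{\mathbf n}$. A set $A$ is *shattered* if each of its subsets equals $A\cap S$ for some $S\in\mathscr S_{\mathbf n}$. Let $V_{\mathbf n}$ be the largest size of a shattered set, replaced by $1$ if that size is $0$. Thus $V_{\mathbf n}\le1\vee\log_2|\mathscr S_{\mathbf n}|$. We use the following assumptions.

**(A1)** $\rho^-(\tau)\le\rho$ for some integer $\tau\ge1$ and some $0\le\rho<1$.

**(A2)** The $X_{\mathbf i}$ have a common distribution function $F$ with density $f$, and $|f(x)-f(y)|\le L|x-y|$ for all $x,y\in\mathbb R$.

**(A3)** There is $\eta>0$ such that $|S|\ge\eta\hat{\mathbf n}$ for all $\mathbf n$ and all $S\in\mathscr S_{\mathbf n}$.

**REMARK 2.1.** Every $\rho^-$-mixing field satisfies (A1). No stationarity, mixing rate or moment condition is imposed. The Lipschitz condition is required on the whole line, and not only on the support, because a continuous estimator cannot converge uniformly to a density with a jump.

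Put
$$\Delta_{\mathbf n}=\max_{S\in\mathscr S_{\mathbf n}}\sup_{x\in\mathbb R}|f_S(x)-f(x)|,\qquad \omega_{\mathbf n}=\sqrt{V_{\mathbf n}/\hat{\mathbf n}}\;\ell(\hat{\mathbf n}/V_{\mathbf n}).$$
The quantity $\Delta_{\mathbf n}$ bounds the error under every data-dependent choice of a region from $\mathscr S_{\mathbf n}$.

**THEOREM 2.1.** *Under* (A1) *and* (A2),
$$\max_{S\in\mathscr S_{\mathbf n}}\sqrt{|S|/\hat{\mathbf n}}\;\sup_{t\in\mathbb R}|F_S(t)-F(t)|=O(\omega_{\mathbf n})\quad\textit{completely}.\tag{2.1}$$
*If* (A3) *also holds, then for all bin widths $h_{\mathbf n}>0$,*
$$\Delta_{\mathbf n}=O(h_{\mathbf n}+\omega_{\mathbf n}/h_{\mathbf n})\quad\textit{completely}.\tag{2.2}$$

**THEOREM 2.2.** *Let the families $\mathscr S_{\mathbf n}$ satisfy* (A3).

(i) *If $V_{\mathbf n}=o(\hat{\mathbf n})$, then $h_{\mathbf n}=\omega_{\mathbf n}^{1/2}$ tends to zero, and with this choice $\Delta_{\mathbf n}=o(1)$ completely for every field satisfying* (A1) *and* (A2).

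(ii) *If $\Delta_{\mathbf n}\to0$ in probability for one independent field satisfying* (A2) *and some $h_{\mathbf n}\to0$, then $V_{\mathbf n}=o(\hat{\mathbf n})$.*

If $V_{\mathbf n}=O(\hat{\mathbf n}^\gamma)$ with $\gamma<1-2\delta$, then $\omega_{\mathbf n}=o(\hat{\mathbf n}^{-\delta})$. Hence (2.2) gives the following.

**COROLLARY 2.1.** *Assume* (A1)–(A3). *Let $\nu_{\mathbf n}>0$ satisfy $\liminf\hat{\mathbf n}^\delta h_{\mathbf n}\nu_{\mathbf n}>0$ for some $0<\delta<1/2$, and let $V_{\mathbf n}=O(\hat{\mathbf n}^\gamma)$ for some $0\le\gamma<1-2\delta$. Then*
$$\Delta_{\mathbf n}=o(\nu_{\mathbf n})+O(h_{\mathbf n})\quad\textit{completely}.$$

These results come from a maximal inequality for weighted sums.

**THEOREM 2.3.** *Let $\{\xi_{\mathbf i}\}$ be a centered field with $|\xi_{\mathbf i}|\le1$ that satisfies* (A1). *Let $D$ be a finite set of sites and $K$ a nonempty finite subset of the Euclidean unit ball of $\mathbb R^D$. Then for all $z\ge1$ and $u\ge0$,*
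$$P\bigg(\max_{a\in K}\sum_{\mathbf i\in D}a_{\mathbf i}\xi_{\mathbf i}>\frac{32\,\tau^d}{\sqrt{1-\rho}}\Big\{\ell(z)\,w(K)+\frac{\sqrt{|D|}}{z}+u\Big\}\bigg)\le2e^{-u}.\tag{2.3}$$

The inequality also has an ergodic consequence. A strictly stationary field on $\mathbb N^d$ extends to $\mathbb Z^d$ with the same coefficients, so we state it on $\mathbb Z^d$. Shannon entropy is denoted by $H$.

**THEOREM 2.4.** *A strictly stationary field $X=\{X_{\mathbf i},\,\mathbf i\in\mathbb Z^d\}$ satisfying* (A1) *has completely positive entropy. That is, if $g$ is a measurable function with finitely many values and $W_{\mathbf i}=g(X_{\mathbf i+\mathbf j},\,\mathbf j\in\mathbb Z^d)$ is not almost surely constant, then*
$$\lim_{n\to\infty}n^{-d}H\big(W_{\mathbf i},\,\mathbf i\in\{1,\dots,n\}^d\big)>0.$$

**REMARK 2.2.** Corollary 2.1 shows that the rate obtained in [9, Theorem 2.2] for one rectangle holds simultaneously for $\exp(\hat{\mathbf n}^\gamma)$ regions, without the moment assumption made there and without $\rho^-(\tau)\to0$.

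Subject to (A3), Theorem 2.2 covers the family of all regions cut out of $\mathscr R_{\mathbf n}$ by at most $b_{\mathbf n}=o(\hat{\mathbf n})$ lattice edges, since there are at most $2\sum_{k\le b_{\mathbf n}}\binom{d\hat{\mathbf n}}k=e^{o(\hat{\mathbf n})}$ of them. It also covers any rule that selects a region, however irregular, from a pilot survey of $o(\hat{\mathbf n})$ sites recorded in a fixed finite number of classes.

**REMARK 2.3.** The factor $\sqrt{V_{\mathbf n}/\hat{\mathbf n}}$ in (2.1) cannot be improved in general. Indeed, take all nonempty subsets of a fixed set of sites, and select the observations on the more populated side of the median of $F$. Section 3 shows that $\ell(z)$ in (2.3) cannot be replaced by a function that is $o(\sqrt{\log z})$. We do not determine the best order between $\sqrt{\log z}$ and $\ell(z)$, and we do not claim that the rate (2.2) is optimal.

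**REMARK 2.4.** Eldan and Lehec [10] compared norms of log-concave vectors with norms of Gaussian vectors, and Naor [14] passed from a spectral gap to inequalities in arbitrary norms. Both comparisons involve logarithmic losses. Condition (A1) constrains monotone functions only and provides neither of their hypotheses. Lemma 4.2 is designed to overcome this restriction.

**REMARK 2.5.** Alishahi, Barzegar and Zamani [2] proved tail triviality for stationary NA Bernoulli sequences, using the summability of their covariances. In Theorem 2.4 the conclusion cannot be strengthened to tail triviality of $X$; see Case 2 below. By Rudolph and Weiss [17], the theorem implies mixing of all orders. For $d=1$, the Rokhlin–Sinai theorem [16] then shows that data grouped into finitely many classes have trivial past and future tail $\sigma$-algebras.

## 3. EXAMPLES

In both cases $d=1$, and $\mathbb N$ is divided into consecutive intervals $B_1,B_2,\dots$ of lengths $m_1,m_2,\dots$. The $Z_i$ are independent standard normal variables, independent of all other random variables introduced.

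**CASE 1. Failure need not be exponentially rare.** Let $\theta_k$ be independent with density $e^{-|t|}/2$, let $\varepsilon_k>0$, and put
$$X_i'=Z_i+\varepsilon_k\theta_k/\sqrt{m_k},\qquad i\in B_k.$$
Let $X_i$ be the increasing transform of $X_i'$ that is standard normal. By symmetry, $X_i$ and $X'_i$ have the same sign.

For a bounded function $\phi$ of $X'_B$ with $B\subset B_k$, put $\bar\phi(t)=E(\phi\mid\theta_k=t)$. Differentiating the normal density gives
$$\bar\phi'(t)=\varepsilon_km_k^{-1/2}\operatorname{Cov}\Big(\phi,\sum_{i\in B}Z_i\Bigm|\theta_k=t\Big),$$
so $\bar\phi'(t)^2\le\varepsilon_k^2\operatorname{Var}(\phi\mid\theta_k=t)$. The law of $\theta_k$ has Poincaré constant $4$ (see [13]), whence $\operatorname{Var}\bar\phi(\theta_k)\le4\varepsilon_k^2\operatorname{Var}\phi$.

Disjoint parts of a block are independent given $\theta_k$, so their maximal correlation is at most $4\varepsilon_k^2$. For independent pairs of $\sigma$-algebras, the maximal correlation of the joins is the supremum of the individual maximal correlations (the Csáki–Fischer theorem; see [5]). Therefore
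$$\rho^-(\tau)\le\rho^*(\tau)\le4\sup\{\varepsilon_k^2:m_k>\tau\}.$$

First take $m_k=2^k$ and $\varepsilon_k=1/k$, so that the sequence is $\rho^-$-mixing. Let $n=m_1+\dots+m_k$ and $S=B_k$; then $|S|>n/2$. The event $\{\theta_k\ge k\sqrt{m_k}\}$ has probability $\frac12e^{-k\sqrt{m_k}}$. Given this event, more than $4/5$ of the observations in $S$ are positive, with probability tending to one. In that case $f_S$ has mass at most $1/5$ on $[-2,-3h_n/2]$, where the normal density has mass above $2/5$ once $h_n$ is small. Hence, if $h_n\to0$, then for all large $k$,
$$P\Big(\sup_x|f_S(x)-f(x)|\ge\tfrac1{10}\Big)\ge\exp(-C\sqrt n\log n).$$

Next take $m_k=r$ and $\varepsilon_k=1/4$ for all $k$, so that $\rho^-(1)\le1/4$. Let $\xi_i=\operatorname{sign}X_i$, let $D$ be the union of the first $r$ blocks, and let $K$ consist of their indicators divided by $\sqrt r$. Then $w(K)\le\sqrt{2\log r}$. With probability tending to one as $r\to\infty$, the largest of $\theta_1,\dots,\theta_r$ exceeds $\frac12\log r$. The normalized sum over that block then has conditional mean at least $c\log r$ and conditional variance at most $1$. Taking $z=r$ and $u=2$ in (2.3) proves the assertion about $\ell$ in Remark 2.3.

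**CASE 2. The tail need not be trivial.** Let $m_k=4^k$ and let $\zeta$ be a fair sign. Given $\zeta$, let the vectors $(e_i,\,i\in B_k)$ be independent, each uniform among the sign vectors with product $\zeta$. Then $\zeta$ is measurable with respect to the tail of $\{e_i\}$. We show that $\{e_i\}$ is nevertheless $\rho^-$-mixing.

Let $\operatorname{dist}(B,D)\ge\tau\ge2$. A block meeting both $B$ and $D$ is not contained in $B\cup D$, and the signs on a proper subset of a block are independent and fair given $\zeta$. Thus $e_B$ and $e_D$ are independent given $\zeta$. Writing $P_\pm,E_\pm$ for conditioning on $\zeta=\pm1$, we get
$$\operatorname{Cov}\{\phi(e_B),\psi(e_D)\}=\tfrac14(E_+\phi-E_-\phi)(E_+\psi-E_-\psi).$$

Let $\bar e_k$ be the average sign in $B_k$, and let all products below run over the $k$ with $B_k\subset B$. Choose a uniform site in each of these blocks and condition its sign to be $-1$. Starting from $P_+$, this gives the law of $e_B$ with density $\prod(1-\bar e_k)$ relative to $P_+$. Raising the chosen signs to $+1$ gives the law with density $\prod(1+\bar e_k)$ relative to $P_-$. For increasing $\phi$, therefore,
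$$E_+\Big[\phi\prod(1-\bar e_k)\Big]\le E_-\Big[\phi\prod(1+\bar e_k)\Big].$$
Both densities have mean $1$ and variance $v_B=\prod(1+4^{-k})-1<1$. The Cauchy–Schwarz inequality, together with the same argument with $P_+$ and $P_-$ exchanged, yields
$$|E_+\phi-E_-\phi|\le2\sqrt{v_B\operatorname{Var}\phi}.$$
So the correlation of increasing $\phi$ and $\psi$ is at most $\sqrt{v_Bv_D}$. One of $B,D$ misses $\{1,\dots,\tau\}$, so this bound tends to zero uniformly as $\tau\to\infty$.

Conditioning on the $|Z_i|$ shows that $X_i=e_i|Z_i|$ is also $\rho^-$-mixing. Its marginals are standard normal, and for every bin width its bin labels determine the $e_i$ almost surely.

A stationary example follows from a device of Olshen [15]. Take independent copies $e^{(r)}$, $r\in\mathbb Z$, of the sign sequence, and put
$$U_i=\sum_{j\ge1}2^{-j}I\big(e_j^{(i-j)}=1\big),\qquad i\in\mathbb Z.$$
This sequence is strictly stationary with uniform marginals. Its tail is nontrivial, because $U_j$ determines $e^{(0)}_j$ almost surely for $j\ge1$.

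To check mixing, reveal the copies one at a time. Given the earlier copies, the martingale differences of increasing functions $\phi(U_B)$ and $\psi(U_D)$ are increasing functions of the current copy, on sets at distance at least $\operatorname{dist}(B,D)$. Summing their covariances and applying the Cauchy–Schwarz inequality shows that the coefficients of $\{U_i\}$ do not exceed those of $\{e_i\}$.

## 4. PRELIMINARY LEMMAS AND PROOFS OF MAIN RESULTS

### 4.1. Preliminary lemmas

We use the Efron–Stein inequality and three standard facts from [19].

- If $K'$ is the image of $K$ under a $1$-Lipschitz map, then $w(K')\le w(K)$ (Sudakov–Fernique).
- A finite subset $K$ of the unit ball satisfies $w(K)\le\sqrt{2\log|K|}$.
- We have $|\mathscr S_{\mathbf n}|\le(e\hat{\mathbf n}/V_{\mathbf n})^{V_{\mathbf n}}$ (Sauer–Shelah).

Note also that $w$ is unchanged by translation and by passing to the convex hull.

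In this subsection $\xi$ is a centered random vector in $[-1,1]^N$ such that increasing functions of any two disjoint sets of coordinates have correlation at most $\rho<1$. Let $\beta_1,\dots,\beta_N$ be independent fair $\{0,1\}$-valued variables, independent of $\xi$, and put
$$Y=(\beta_1\xi_1,\dots,\beta_N\xi_N),\qquad\kappa=\frac2{1-\rho},\qquad\Gamma_K(y)=\max_{a\in K}\langle a,y\rangle.$$
A function is *monotone* if it or its negative is increasing. A set is *one-signed* if it lies in $[0,\infty)^N$ or in $(-\infty,0]^N$.

The first lemma uses the random splitting of the index set that Bradley [4] and Bryc and Smoleński [6] applied to sums.

**LEMMA 4.1.** *If $\Phi:\mathbb R^N\to\mathbb R$ is convex, monotone and continuously differentiable, then*
$$\operatorname{Var}\Phi(Y)\le\kappa\,E\|\nabla\Phi(Y)\|^2.$$

*Proof.* Let $U=\Phi(Y)$ and $U'=\Phi(\xi-Y)$. Given $\beta$, these are functions of disjoint sets of coordinates of $\xi$, both increasing or both decreasing. Hence
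$$\operatorname{Var}(U-U'\mid\beta)\ge(1-\rho)\{\operatorname{Var}(U\mid\beta)+\operatorname{Var}(U'\mid\beta)\}.$$
Replacing $\beta$ by $1-\beta$ exchanges $U$ and $U'$. In particular, they have the same law given $\xi$. Taking expectations, we obtain
$$2(1-\rho)E\operatorname{Var}(U\mid\beta)\le E(U-U')^2\le4E\operatorname{Var}(U\mid\xi).$$
The Efron–Stein inequality for the independent pair $(\xi,\beta)$ now gives
$$\operatorname{Var}U\le E\operatorname{Var}(U\mid\beta)+E\operatorname{Var}(U\mid\xi)\le(\kappa+1)E\operatorname{Var}(U\mid\xi).$$

Let $U_i$ be the value of $U$ after $\beta_i$ is flipped. Convexity and $|\xi_i|\le1$ imply $U-U_i\le|\partial_i\Phi(Y)|$. The Efron–Stein inequality for $\beta_1,\dots,\beta_N$ therefore yields
$$E\operatorname{Var}(U\mid\xi)\le\frac14\sum_iE(U-U_i)^2=\frac12\sum_iE(U-U_i)_+^2\le\frac12E\|\nabla\Phi(Y)\|^2.$$
Since $(\kappa+1)/2\le\kappa$, the lemma follows. ∎

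The next lemma is the main step. Gaussian smoothing reduces the variance of the maximizing weight vector. Centering that vector destroys monotonicity, and splitting it by sign restores monotonicity at the cost of a factor $2$. The procedure is then repeated.

**LEMMA 4.2.** *For every nonempty finite subset $K$ of the unit ball of $\mathbb R^N$ and every $z\ge1$,*
$$E\Gamma_K(Y)\le4\sqrt{2\kappa}\,\ell(z)w(K)+\sqrt N/z.$$

*Proof.* Write $w=w(K)$. For $\lambda>0$ and a nonempty compact set $A\subset\mathbb R^N$, define
$$\Phi_{A,\lambda}(y)=\max_{a\in A}\Big\{\langle a,y\rangle-\frac\lambda2\|a\|^2\Big\},\qquad M(\lambda)=\sup_{A:\,w(A)\le w}E\Phi_{A,\lambda}(Y).$$
Since $\Phi_{A,\lambda}(y)\le\|y\|^2/(2\lambda)$,
$$M(\lambda)\le N/(2\lambda).\tag{4.1}$$
We claim that for all $\lambda,s>0$,
$$M(\lambda)\le2sw+2M(\lambda s^2/\kappa).\tag{4.2}$$

First let $A$ be compact, convex and one-signed, with $w(A)\le w$, and write $\Phi=\Phi_{A,\lambda}$. The maximum defining $\Phi(y)$ is attained at the Euclidean projection $T(y)$ of $y/\lambda$ onto $A$. The function $\Phi$ is convex, Lipschitz and continuously differentiable, with $\nabla\Phi=T$. It is monotone because $A$ is one-signed.

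Let $G$ be a standard normal vector independent of $Y$. For $y,x\in\mathbb R^N$ put
$$\bar T(y)=ET(y+sG),\qquad b=E\bar T(Y),\qquad R(y,x)=\Phi(y+sx)-E\Phi(Y+sx).$$
By convexity of $A$, we have $\bar T(y)\in A$. Gaussian integration by parts gives
$$E[G_iR(y,G)]=s(\bar T_i(y)-b_i),\qquad i=1,\dots,N.$$
The $G_i$ are orthonormal, so Bessel's inequality yields $s^2\|\bar T(y)-b\|^2\le ER(y,G)^2$. On the other hand, for each fixed $x$, Lemma 4.1 applied to $\Phi(\cdot+sx)$ gives $ER(Y,x)^2\le\kappa E\|T(Y+sx)\|^2$. Integrating both bounds, we get
$$s^2E\|\bar T(Y)-b\|^2\le\kappa\,E\|T(Y+sG)\|^2.\tag{4.3}$$
By Jensen's inequality, (4.3) and $EY=0$,
$$
\begin{aligned}
E\Phi(Y)&\le E\Phi(Y+sG)\\
&=sE\langle T(Y+sG),G\rangle+E\langle\bar T(Y),Y\rangle-\frac\lambda2E\|T(Y+sG)\|^2\\
&\le sw+E\Big\{\langle\bar T(Y)-b,Y\rangle-\frac{\lambda s^2}{2\kappa}\|\bar T(Y)-b\|^2\Big\}.
\end{aligned}
$$
The vector $\bar T(Y)-b$ lies in the nonrandom set $A-b$, whose width is at most $w$. Hence
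$$E\Phi_{A,\lambda}(Y)\le sw+M(\lambda s^2/\kappa).\tag{4.4}$$

Now let $A$ be any nonempty compact set with $w(A)\le w$. Let $A_+$ and $A_-$ be the convex hulls of its images under the coordinatewise maps $a\mapsto a\vee0$ and $a\mapsto a\wedge0$. Both maps are $1$-Lipschitz, so $w(A_\pm)\le w$. Moreover, $a=(a\vee0)+(a\wedge0)$ is an orthogonal decomposition, so
$$\Phi_{A,\lambda}\le\Phi_{A_+,\lambda}+\Phi_{A_-,\lambda}.$$
Applying (4.4) to $A_+$ and $A_-$ proves (4.2).

Iterating (4.2) $j$ times and using (4.1), we find
$$M(\lambda)\le2^{j+1}sw+\frac N{2\lambda}\Big(\frac{2\kappa}{s^2}\Big)^j.$$
Choose $j=\lfloor\sqrt{\log z}\rfloor+1$ and $s=\sqrt{2\kappa}\,z^{1/j}$. Then $2^jz^{1/j}\le2\ell(z)$ and $(2\kappa/s^2)^j=z^{-2}$. Since $\Gamma_K\le\Phi_{K,\lambda}+\lambda/2$,
$$E\Gamma_K(Y)\le4\sqrt{2\kappa}\,\ell(z)w+\frac N{2\lambda z^2}+\frac\lambda2.$$
Taking $\lambda=\sqrt N/z$ finishes the proof. ∎

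The last lemma follows the iteration of Aida and Stroock [1].

**LEMMA 4.3.** *If $K$ is a nonempty finite one-signed subset of the unit ball, then*
$$E\exp\{(\Gamma_K(Y)-E\Gamma_K(Y))/\sqrt\kappa\}\le2.$$

*Proof.* For $r>0$, the function $\Phi(y)=r^{-1}\log\sum_{a\in K}e^{r\langle a,y\rangle}$ is smooth, convex and monotone, and $\|\nabla\Phi\|\le1$. It converges uniformly to $\Gamma_K$ as $r\to\infty$, so it suffices to prove the bound for $\Phi$.

Put $\Lambda(t)=Ee^{t(\Phi(Y)-E\Phi(Y))}$. For $t>0$ the function $e^{t\Phi/2}$ is convex and monotone, and Lemma 4.1 gives
$$(1-\kappa t^2/4)\Lambda(t)\le\Lambda(t/2)^2.$$
Start from $t=\kappa^{-1/2}$ and iterate. Since $\Lambda(2^{-k}t)^{2^k}\to1$,
$$\Lambda(\kappa^{-1/2})\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2.\qquad∎$$

### 4.2. The proof of Theorem 2.3

Divide $D$ into its $q=\tau^d$ residue classes modulo $\tau$. Distinct sites of one class are at distance at least $\tau$, so the restriction of $\xi$ to a class satisfies the assumptions of Section 4.1.

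For each class, restrict the vectors $a\vee0$, $a\in K$, to that class, and do the same with the vectors $a\wedge0$. This gives one-signed sets $K_1,\dots,K_{2q}$, each lying in a unit ball and having width at most $w(K)$. Let $Q_r$ be the value of $\Gamma_{K_r}$ at the corresponding restriction of $\xi$, with $Q_r=0$ for an empty class. Then $\Gamma_K(\xi_D)\le\sum_rQ_r$.

Put $\mu=4\sqrt{2\kappa}\,\ell(z)w(K)+\sqrt{|D|}/z$. Within a class, $E(Y\mid\xi)=\xi/2$, so $Q_r/2\le E(\Gamma_{K_r}(Y)\mid\xi)$. Jensen's inequality and Lemmas 4.2 and 4.3 give
$$E\exp\{(Q_r/2-\mu)/\sqrt\kappa\}\le2,\qquad r=1,\dots,2q.$$
By convexity of the exponential function,
$$E\exp\Big\{\frac1{\sqrt\kappa}\Big(\frac{\Gamma_K(\xi_D)}{4q}-\mu\Big)\Big\}\le2.$$
Markov's inequality yields $P\{\Gamma_K(\xi_D)>4q(\mu+\sqrt\kappa\,u)\}\le2e^{-u}$. Since $4\sqrt{2\kappa}=8/\sqrt{1-\rho}$, this implies (2.3). ∎

### 4.3. The proof of Theorem 2.1

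Write $N=\hat{\mathbf n}$, $V=V_{\mathbf n}$, $y=\log(N/V)$ and
$$\alpha=\sqrt N\,\omega_{\mathbf n}=\sqrt V e^{2\sqrt y}\ge1.$$
Let $K$ consist of the vectors $\pm|S|^{-1/2}\mathbf 1_S$, $S\in\mathscr S_{\mathbf n}$. The Sauer–Shelah bound gives $w(K)\le2\sqrt{V(1+y)}$. With $z=\sqrt{N/V}$,
$$\ell(z)w(K)+\sqrt N/z\le\sqrt V\big(2\sqrt{1+y}\,e^{\sqrt{2y}}+1\big)\le C\alpha.$$
Also $\log N=\log V+y\le2\alpha$.

Choose $t_k$ with $F(t_k)=k/N$ for $1\le k<N$. For each $k$, the variables
$$\xi_{\mathbf i}=I(X_{\mathbf i}\ge t_k)-P(X_{\mathbf i}\ge t_k)$$
are increasing functions of the $X_{\mathbf i}$, and so they satisfy (A1). Apply Theorem 2.3 with $u=3\log N$ and sum over $k$. Outside an event of probability at most $2N^{-2}$,
$$\sqrt{|S|}\,|F_S(t_k)-F(t_k)|\le C\alpha\qquad\text{for all }S\in\mathscr S_{\mathbf n}\text{ and all }k.$$
By monotonicity of $F_S$ and $F$, passing from the $t_k$ to all real $t$ adds at most $\sqrt{|S|}/N\le1$. The constant $C$ depends only on $d,\tau,\rho$, and $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$. This proves (2.1).

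The value $f_S(x)$ is a convex combination of two histogram heights. Each height differs from the average of $f$ over its bin by at most $2h_{\mathbf n}^{-1}\sup_t|F_S(t)-F(t)|$. Both bins lie within distance $3h_{\mathbf n}/2$ of $x$. By (A2),
$$\sup_x|f_S(x)-f(x)|\le\frac2{h_{\mathbf n}}\sup_t|F_S(t)-F(t)|+\frac32Lh_{\mathbf n}.$$
Together with (2.1) and (A3), this gives (2.2). ∎

### 4.4. The proof of Theorem 2.2

If $V_{\mathbf n}=o(\hat{\mathbf n})$, then $\omega_{\mathbf n}\to0$, and (2.2) gives $\Delta_{\mathbf n}=O(\omega_{\mathbf n}^{1/2})$ completely. This proves (i).

For (ii), fix a bounded interval $J$ with $\int_Jf=1/2$. Let $J^+$ and $J^-$ be obtained by lengthening and shortening $J$ by $3h_{\mathbf n}/2$ at each end. Let $p_S$ be the proportion of the observations in $S$ that fall in $J$.

Each observation contributes to $|S|f_S$ a triangular probability density supported within distance $3h_{\mathbf n}/2$ of that observation. Hence
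$$\int_{J^-}f_S\le p_S\le\int_{J^+}f_S.$$
The hypotheses therefore imply that $\max_S|p_S-1/2|\to0$ in probability, and by boundedness also in mean.

The variables $e_{\mathbf i}=2I(X_{\mathbf i}\in J)-1$ are independent fair signs. Let $A$ be shattered. Choose $S^*\in\mathscr S_{\mathbf n}$, as a function of $e_A$ alone, so that $S^*\cap A=\{\mathbf i\in A:e_{\mathbf i}=1\}$. The signs outside $A$ are independent of $S^*$, so
$$\frac{|A|}2=E\sum_{\mathbf i\in S^*}e_{\mathbf i}\le2\hat{\mathbf n}\,E\max_{S\in\mathscr S_{\mathbf n}}|p_S-1/2|=o(\hat{\mathbf n}).$$
Thus $V_{\mathbf n}=o(\hat{\mathbf n})$. ∎

### 4.5. The proof of Theorem 2.4

We use a factor of zero entropy to select a region, in the spirit of Kamae's selection theorem for normal sequences [12].

The limit in the statement exists by stationarity and subadditivity. Suppose that it is zero, and fix a value $v$ of $g$. Put
$$D=\{1,\dots,n\}^d,\qquad N=n^d,\qquad S^*=\{\mathbf i\in D:W_{\mathbf i}=v\}.$$
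There are positive numbers $\varepsilon_n\to0$ with $H(S^*)\le\varepsilon_n^2N$. Let $\mathscr S$ be the family of sets $S$ with $P(S^*=S)\ge e^{-\varepsilon_nN}$. Then $|\mathscr S|\le e^{\varepsilon_nN}$. Markov's inequality for the information function of $S^*$ gives $P(S^*\notin\mathscr S)\le\varepsilon_n$.

Fix a finite set $B\subset\mathbb Z^d$ and real numbers $t_{\mathbf j}$, $\mathbf j\in B$, and put
$$O_{\mathbf i}=\{X_{\mathbf i+\mathbf j}\ge t_{\mathbf j}\text{ for all }\mathbf j\in B\},\qquad\xi_{\mathbf i}=I(O_{\mathbf i})-P(O_{\mathbf i}).$$
The field $\{\xi_{\mathbf i}\}$ satisfies (A1) with $\tau$ replaced by any integer at least $\tau+\operatorname{diam}B$. The set $K=\{\pm N^{-1/2}\mathbf 1_S:S\in\mathscr S\}$ has width $o(\sqrt N)$. Theorem 2.3, with $z$ fixed and $u=\log N$, shows that
$$\frac1N\max_{S\in\mathscr S}\Big|\sum_{\mathbf i\in S}\xi_{\mathbf i}\Big|\le\frac Cz+o(1)$$
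with probability tending to one, where $C$ does not depend on $z$. Since $z$ is arbitrary, the bounded variables $N^{-1}\sum_{\mathbf i\in S^*}\xi_{\mathbf i}$ tend to zero in probability, and hence in mean.

By stationarity, their expectation equals
$$P(\{W_{\mathbf 0}=v\}\cap O_{\mathbf 0})-P(W_{\mathbf 0}=v)P(O_{\mathbf 0})$$
for every $n$, so this number is zero. The events $O_{\mathbf 0}$ form a $\pi$-system generating $\sigma(X)$. Thus $\{W_{\mathbf 0}=v\}$ is independent of $\sigma(X)$, and in particular of itself. As $v$ was arbitrary, $W_{\mathbf 0}$ is almost surely constant, contrary to the assumption. ∎
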